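# Ranking Under Correlated Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

A list of the $K$ highest scoring objects is useful only if it survives the noise in the scores. Its reliability is understood for independent noise, but in applications such as gene selection the scores are strongly correlated. We treat scores with arbitrary means and arbitrary covariance, given by polynomials of bounded degree in Gaussian data. Noise of relative size $\theta$ reverses a fraction $O(\theta)$ of the pairs, which would allow about $N\sqrt\theta$ of the $N$ objects to leave the list. We prove that at most $N\theta^{1-o(1)}$ leave on average, provided that few pairs of scores are nearly identical. The exponent is optimal. The proof rests on a geometric theorem: a level in an arrangement of $N$ polynomial curves of any fixed degree, with integer coefficients of polynomial size, has at most $N^{1+o(1)}$ vertices. We deduce sample size bounds for gene lists under general correlation.

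## 1 Introduction

Much of data analysis ends with a short list. Candidates, documents or genes receive a score, and the best $K$ out of $N$ are passed on for closer study. The scores come from finite samples, so other data would produce another list, and one would like to know how different it would be.

Zuk, Ein-Dor and Domany [1] studied this question for independent scores under independent Gaussian noise. They computed Kendall's $\tau$ and the overlap of the Top-K-Lists, found the overlap to be the more fragile, and used it to estimate the number of patients needed for a reliable gene list (see also [2, 3]). Among the directions they left open are correlated noise and the comparison of two noisy rankings. Correlation is the rule in their application, since all genes are measured in the same patients.

Correlation does little harm to $\tau$, which is an average over pairs. The list is harder, because its cutoff is set by all the objects together. Correlated objects could keep crowding at the cutoff, so that many of the reversed pairs straddle it. We show that this costs only a subpolynomial factor.

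The question is geometric. As the data are gradually perturbed, each score traces a curve, and the list changes at vertices of the $K$-th level of these curves. For straight lines, counting such vertices is the $k$-set problem [4, 5]. Dey's bound $O(N^{4/3})$ [6] was recently improved by a small power [7], and Tóth [8] constructed levels with $Ne^{\Omega(\sqrt{\log N})}$ vertices. Ranking requires curves, even for linear scores, once the objects have different means. For parabolas and higher degrees, the published bounds known to us have exponent at least $3/2$ [9, 10]. Bounding the number of crossings per pair cannot give a near-linear bound, since pseudolines admit a polynomially superlinear lower bound [11].

We prove a near-linear bound for every degree. Unlike the bounds just cited, it assumes coefficients of bounded precision. The main tool is a finite form of the high entropy method of Einsiedler and Katok [12]. We also use Lovász's counting of slopes [4], and the magnification over scales familiar from fractal geometry [13, 14]. The number of curves that change side in an interval, and a recurrence for it, appear in [7].

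Section 2 sets up the model. Section 3 states the results and reduces the ranking bound to the geometric one, which is proved in Section 4. Section 5 treats gene selection, and Section 6 discusses what remains open.

## 2 Problem Representation

Let $\xi$ be a standard Gaussian vector of any dimension, representing the data. Object $i$ has the score $S_i=P_i(\xi)$, where $P_i$ is a polynomial of degree at most $d$. We normalize so that $\operatorname{Var}S_i\le1$. The means are unrestricted. For $d=1$ the scores form an arbitrary Gaussian vector, and $d=2$ includes sample covariances.

With $\xi'$ an independent copy of $\xi$, the scores at noise level $\theta$ are

$$S_i(\theta)=P_i(\xi\cos\theta+\xi'\sin\theta).$$

Section 5 derives from this both additive noise and the replacement of samples. We write $p_\delta$ for the fraction of pairs $i<j$ with $\operatorname{Var}(S_i-S_j)<\delta^2$.

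### 2.1 Similarity Measures

We compare the rankings by $S(0)$ and $S(\theta)$, breaking ties by index. As in [1], we use two measures.

1. Kendall's $\tau$ is the fraction of pairs that are ordered alike.
2. The overlap $f$ is the fraction of the top $K$ objects common to both lists. We put $\alpha=K/N$.

## 3 Analytical Solution

### 3.1 Kendall's rank-correlation

The process $S(\theta)$ is stationary, and each coordinate is a trigonometric polynomial of degree at most $d$. A pair therefore changes order at most $2d$ times per period, and

$$1-E\tau\le d\theta/\pi. \tag{1}$$

This is Kane's argument [15]. If $j$ objects leave the list, then $j$ enter and at least $j^2$ pairs are reversed. Hence (1) gives only $1-Ef\le\sqrt{d\theta}/\alpha$.

### 3.2 Top-K-List overlap

**Theorem 1.** *For every $d\ge1$ and $\epsilon>0$ there is $C=C(d,\epsilon)$ such that, for all $\theta,\delta\in(0,1]$,*

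$$1-Ef\le\frac C\alpha\left(\theta^{1-\epsilon}\delta^{-\epsilon}+\sqrt{p_\delta}\right).$$

The constant does not depend on $N$, on the dimension of the data, or on the means and covariances. If $p_\delta\le\theta^2$ when $\delta$ is some fixed power of $\theta$, the bound is $\theta^{1-o(1)}/\alpha$.

To state the geometric result, take $N$ distinct polynomials of degree at most $d$, called *curves*, and fix $1\le K<N$. A time $t$ is *regular* if their values at $t$ are distinct. At such a time, let $T(t)$ be the set of the $K$ highest curves. A curve is *active* in a closed interval $J$ if it belongs to $T(t)$ at some regular times of $J$ but not at all of them. Let $A(J)$ be the set of active curves, and let $\mathcal D_x(J)$ be the division of $J$ into $2^x$ equal closed intervals.

**Theorem 2.** *Suppose that all non-constant coefficients are integers of absolute value at most $\Delta\ge1$. Let $I\subset[-\Delta,\Delta]$ be an interval of length at least 1, and let $m=2^X$. Then for every $\epsilon>0$,*

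$$\sum_{J\in\mathcal D_X(I)}|A(J)|\le C(d,\epsilon)\,N\,(m\Delta)^\epsilon .$$

**Corollary 3.** *If all coefficients are integers of absolute value at most $\Delta$, then $T(t)$ changes at most $C(d,\epsilon)N\Delta^\epsilon$ times on the real line.*

*Proof.* The irregular times lie in $[-3\Delta,3\Delta]$. By the root separation bound for integer polynomials [16], they are at least $(2\Delta)^{-C(d)}$ apart. Cover them by an interval with transcendental endpoints and rational length. Apply Theorem 2, with $4\Delta$ in place of $\Delta$, to a division that separates them. ∎

A vertex of the $K$-th level is a change of the top $K$ or the top $K-1$ curves, so the corollary also bounds the complexity of the level.

*Proof of Theorem 1 from Theorem 2.* Put $u=\theta\delta$. We may assume $\theta\le u^\epsilon$, since otherwise the bound is trivial. Let $m$ be the largest power of two with $m\theta\le u^\epsilon$.

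Call object $i$ *wild* if some non-constant Fourier coefficient of $S_i(\cdot)$ exceeds $1/u$ in modulus. By Parseval's identity this has probability at most $u^2$.

For an object that is not wild, replace $S_i(m\theta t)$, $0\le t\le1$, by its Taylor polynomial of degree $\lceil(2d+1)/\epsilon\rceil$. Round its non-constant coefficients to multiples of $u^{2d}$. The total error is at most $Cu^{2d}$. Replace wild objects by constants. Finally, perturb the constant terms slightly so that the times $l/m$ are regular.

After division by $u^{2d}$, Theorem 2 applies with $\Delta=Cu^{-2d-1}$. Taking its exponent small enough, we find that the lists of the new curves lose at most $CNu^{-\epsilon}$ objects in total over the $m$ steps from $l/m$ to $(l+1)/m$.

Suppose the original and new lists at one of these times differ in $j$ objects, and that $j_0$ objects are wild. Then at least $(j-j_0)_+^2$ pairs of original scores are within $Cu^{2d}$ of each other. The Carbery–Wright inequality [17] states that a polynomial $Q$ of degree at most $d$ in Gaussian variables satisfies

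$$\Pr\big(|Q|\le\eta\,(EQ^2)^{1/2}\big)\le Cd\,\eta^{1/d}.$$

So a pair with $\operatorname{Var}(S_i-S_j)\ge\delta^2$ is this close with probability at most $C\theta^2$. It follows that $Ej\le CN(\theta+\sqrt{p_\delta})$. By stationarity,

$$mK(1-Ef)\le CNu^{-\epsilon}+CmN(\theta+\sqrt{p_\delta}).$$

Since $m\ge u^\epsilon/(2\theta)$, this is the theorem with $2\epsilon$ in place of $\epsilon$. ∎

### 3.2.1 Comparison of the two measures

Take $\xi\in\mathbb R^2$ and $S_i=\langle v_i,\xi\rangle$, with the $v_i$ in general position in the unit disc. Let $e_K$ be the number of $K$-point subsets that a line can cut off. In one period the list undergoes exactly $e_K$ single exchanges. By stationarity and dominated convergence, as $\theta\to0$,

$$1-Ef\sim\frac{e_K\,\theta}{2\pi K},\qquad 1-E\tau=\frac\theta\pi .$$

A regular polygon has $e_K=N$, so the dependence $\theta/\alpha$ in Theorem 1 is attained. For Tóth's sets [8], $e_{N/2}/N$ is unbounded, so the factor $(\theta\delta)^{-\epsilon}$ cannot be replaced by a constant.

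## 4 The Level Bound

We assume that the number of active curves grows polynomially under subdivision, and study a typical active curve. It meets the level at many separated times, and nearby curves point in different directions at most scales. These two kinds of freedom force the heights of the curves to carry one bit of information per scale. But the heights are determined by the time, which carries fewer bits.

Logarithms are to base 2. Constants may depend on $d$ and on the parameter $\lambda$ below.

### 4.1 The growth exponent

Let $g(t)$ be the average of the $K$-th and $(K+1)$-th largest values at $t$. It is continuous, and a curve active in $J$ meets $g$ in $J$. Write $\|\cdot\|_J$ for the supremum norm and $\operatorname{osc}_J$ for the oscillation on $J$. Define

$$\rho(J)=\min_{\deg p\le d}\|g-p\|_J,$$

and let $p_J$ attain the minimum. Clearly $\rho(J')\le\rho(J)$ for $J'\subset J$.

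A polynomial $q$ of degree at most $d$ satisfies

$$\|q^{(i)}\|_J\le C|J|^{-i}\|q\|_J,\qquad \|q\|_J\le C(|J|/|J'|)^d\|q\|_{J'}.$$

If a curve $\ell$ meets $g$ at $d+1$ points of $J$ that are pairwise $\omega|J|$ apart, Lagrange interpolation gives

$$\|\ell-g\|_J\le C\omega^{-d}\rho(J). \tag{2}$$

This applies with $\omega=2^{-x}$ to any curve active in more than $2d$ members of $\mathcal D_x(J)$.

For $\lambda>0$ put $w_\lambda(J)=|A(J)|\,\rho(J)^\lambda$, and let

$$G_\lambda(x)=\sup\ \frac1{w_\lambda(I)}\sum_{J\in\mathcal D_x(I)}w_\lambda(J).$$

The supremum is over all families of curves with real coefficients, all $K$, and all $I$ with $w_\lambda(I)>0$. We have $G_\lambda(x)\le2^x$ and $G_\lambda(x+x')\le G_\lambda(x)G_\lambda(x')$. Hence

$$\beta(\lambda)=\lim_x\frac{\log G_\lambda(x)}x=\inf_x\frac{\log G_\lambda(x)}x$$

exists. It is convex in $\lambda$ by Hölder's inequality.

**Proposition 4.** *$\beta(\lambda)\le0$ for every $\lambda>0$.*

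*Proof of Theorem 2 from Proposition 4.* Call the members of $\mathcal D_X(I)$ *final*. Call a dyadic subinterval *rough* if $\rho\ge\rho_*=(m^2\Delta)^{-d}/C_0$, where $C_0$ is a large constant.

Suppose $J$ is not rough. Call a curve *frequent* if it is active in more than $2d$ final intervals of $J$. By (2), two frequent curves differ by at most $C/C_0$ on $[-\Delta,\Delta]$. Their non-constant coefficients are integers, so these agree, and frequent curves never cross.

The number of frequent curves active in a final interval therefore equals the oscillation of the number of them above $g$. Since $|T(t)|=K$, this is at most the number of other active curves. So the final intervals in $J$ contribute at most $4d|A(J)|$.

Every final interval is rough or lies in a maximal interval that is not rough. Such a maximal interval is $I$ or half of a rough interval. The total is thus at most

$$4dN+9d\sum_{J\text{ rough}}|A(J)|\le4dN+9dN\big(\rho(I)/\rho_*\big)^\lambda\sum_{x\le X}G_\lambda(x).$$

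Now $\rho(I)\le C\Delta^{d+1}$ and $G_\lambda(x)\le C2^{\lambda x}$. Take $\lambda$ small. ∎

For the rest of Section 4, suppose that Proposition 4 fails. By convexity, we can fix $\lambda$ where $\beta(\cdot)$ is positive and differentiable. Put

$$\beta=\beta(\lambda)\in(0,1],\qquad\kappa=-\beta'(\lambda),\qquad w=w_\lambda,\qquad G=G_\lambda .$$

Then $G_{\lambda\pm h}(x)=2^{(\beta\mp\kappa h+o(h))x+o(x)}$.

### 4.2 Extremal systems

Take a family of curves, rescaled so that $I=[0,1]$ and $\rho(I)=1$. A *flag* of depth $X$ is a pair $v=(J,\ell)$ with $J\in\mathcal D_X(I)$ and $\ell\in A(J)$. Its weight is $\rho(J)^\lambda\le1$.

An *extremal system* is a sequence of such families, with $X\to\infty$, each with a set of flags of total weight at least $2^{(\beta-o(1))X}w(I)$. We draw $v$ from this set with probability proportional to its weight.

Let $I_x\in\mathcal D_x(I)$ be the interval containing $J$, and put $\rho_x=\rho(I_x)$ and $y_x=-\log\rho_x$. Fix a time $t\in J$ with $\ell(t)=g(t)$. A *copy* of $v$ given some data means a conditionally independent sample $v^*$ with the same data.

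**Lemma 5.** *There is an extremal system, and numbers $\epsilon_X\to0$ with $\epsilon_XX\to\infty$, such that all its flags satisfy*

$$|y_x-\kappa x|\le\epsilon_XX\quad(0\le x\le X),\qquad\|\ell-\ell^*\|_I\le2^{-2\epsilon_XX}. \tag{3}$$

*Proof.* Start with all flags of a family whose total weight is at least $2^{\beta X-1}w(I)$, and fix a small $\epsilon>0$. We have

$$E\,2^{\pm hy_x}\le2^{1-\beta X}G_{\lambda\mp h}(x)\,G(X-x).$$

For small $h$, Markov's inequality shows that flags with $|y_x-\kappa x|>\epsilon X$ for some $x$ have exponentially small probability. Discard them.

Divide the first $(1-\beta/2)X$ levels into stages of $s=\lfloor\epsilon X\rfloor$ levels. Discard a flag if, at the start $x$ of every stage, its curve is active in at most $2d$ members of $\mathcal D_s(I_x)$. Each curve has $O_\epsilon(2^{(\beta/2+\epsilon)X})$ such flags, so their weight is negligible.

By (2), every remaining flag has a stage starting at some $x_0\le(1-\beta/2)X$ with

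$$\|\ell-g\|_{I_{x_0}}\le C2^{d\epsilon X}\rho_{x_0}.$$

Keep the most probable $x_0$. The values of $w$ on $\mathcal D_{x_0}(I)$ sum to at most $G(x_0)w(I)$. So some interval $I'$ of this level carries remaining flags of weight at least $2^{\beta(X-x_0)-o(X)}w(I')$.

Their curves can be divided into $2^{O(\epsilon X)}$ classes of diameter $2^{-4\epsilon X}\rho(I')$ in the norm $\|\cdot\|_{I'}$. Keep the heaviest class and rescale $I'$. The new depth is at least $\beta X/2$. Let $\epsilon\to0$ slowly. ∎

We work with this system from now on. In the next two lemmas, the level $x$ is uniformly random and independent of $v$.

**Lemma 6.** *Fix $Q$. Suppose $\psi\ge0$ satisfies, for every dyadic interval $I'$,*

$$\sum_{J\in\mathcal D_Q(I')}2^{\psi(I',J)}w(J)\le2^{(\beta+\epsilon)Q}w(I').$$

*Then $E\,\psi(I_x,I_{x+Q})\le\epsilon Q+o(1)$.*

*Proof.* Let $\Psi$ be the sum of $\psi(I_x,I_{x+Q})$ over one residue class of $x$ modulo $Q$. Apply the hypothesis level by level, and $G(x)\le2^x$ to the levels left over at the two ends. This gives $E2^\Psi\le2^{2Q+(\epsilon+o(1))X}$. By Jensen's inequality, $E\Psi\le(\epsilon+o(1))X$. Sum over the classes. ∎

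Take $\psi=h\,|\log(\rho(I')/\rho(J))-\kappa Q|$, with $h$ small and then $Q$ large. Using $G_{\lambda\pm h}(Q)$ to check the hypothesis, we obtain

$$\lim_{Q\to\infty}\ \limsup_{X\to\infty}\ \frac1Q\,E\,|y_{x+Q}-y_x-\kappa Q|=0. \tag{4}$$

### 4.3 The level does not stay parallel to one curve

**Lemma 7.** *For every $\eta>0$ and every sufficiently large $r$ there is $P$ with the following property. If a polynomial $\pi_{I'}$ of degree at most $d$ is assigned to each dyadic interval $I'$, then*

$$\Pr\big(\operatorname{osc}_{I_{x+P}}(g-\pi_{I_x})\le2^r\rho_{x+P}\big)\le\eta+o(1).$$

*Proof.* Put $m=2^r$ and $P=\lceil(d+4)r/\beta\rceil$. Fix $I'$, subtract $\pi_{I'}$ from all curves, and consider only the curves of $A(I')$. For $h>0$, let $\mathcal J_h$ consist of the $J\in\mathcal D_P(I')$ with $h\le\rho(J)<2h$ and $\operatorname{osc}_Jg\le2mh$. We claim that

$$\sum_{J\in\mathcal J_h}\ \sum_{J'\in\mathcal D_r(J)}|A(J')|\le C\sum_{J\in\mathcal J_h}|A(J)|+Cm^{d+4}|A(I')|. \tag{5}$$

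*Counting slopes.* Let $l=2^{-P}|I'|$. Choose $O(m^2)$ thresholds, spaced $h/(4l)$ apart and extending beyond $\pm2m^2h/l$. Shift them so that no curve has a threshold as its slope identically, or at an irregular time.

For a threshold $s$, let $u_s(t)$ count the curves in $T(t)$ with $\ell'(t)>s$. At an irregular time, equally many curves enter and leave $T$, and every entering curve has slope at least that of every leaving curve. So $u_s$ does not decrease there. Otherwise it changes only when some $\ell'(t)=s$, which happens at most $d-1$ times per curve.

Let $\phi_s(J)$ be the variation of $u_s$ in $J$, plus the number of pairs $(\ell,t)$ with $t\in J$ and $\ell'(t)=s$. Then

$$\sum_{J\in\mathcal D_P(I')}\phi_s(J)\le C|A(I')|. \tag{6}$$

Fix $J\in\mathcal J_h$. Curves whose slope meets a threshold in $J$ contribute at most $m\sum_s\phi_s(J)$ to the inner sum in (5). A curve whose slope stays beyond all the thresholds meets $g$ only within a time span shorter than $l/m$, so it contributes at most 2.

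*One slope class.* The other curves of $A(J)$ fall into classes $S$, in each of which the slopes stay between consecutive thresholds $s<s^+$. The number of curves of $S$ above $g$ oscillates by at most $\phi=\phi_s(J)+\phi_{s^+}(J)$.

Subtract $st$ from all curves and from $g$. Each curve of $S$ now oscillates by at most $h/4$, while $g$ oscillates by at least $2\rho(J)\ge2h$. Choose regular times $t_\pm\in J$ with $g(t_+)-g(t_-)>h$. Call a curve of $S$ *low* if it is below $g$ at $t_-$, and *high* if it is above $g$ at $t_+$. Every low curve lies below every high curve throughout $J$.

Comparing $t_-$ with $t_+$ shows that at most $\phi$ curves are neither low nor high. Whenever a low curve is above $g$, all high curves are too. Comparing with $t_+$, at most $\phi$ low curves are above $g$ at any regular time.

Suppose that $k$ low curves are all active in the same $d+1$ members of $\mathcal D_r(J)$. In each of these intervals, each of the curves is at some time above $g$, and then fewer than $\phi$ of the others are above it. So all but $\phi k$ pairs cross inside that interval. No pair crosses $d+1$ times, so $\binom k2\le(d+1)\phi k$. Also $k=0$ if $\phi=0$. Thus $k\le C\phi$.

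High curves are treated symmetrically. There are at most $m^{d+1}$ choices of the intervals, so $S$ contributes at most $d|S|+Cm^{d+2}\phi$. Summing over classes and using (6) proves (5).

*Conclusion.* Multiply (5) by $(2h)^\lambda$ and sum over $h=2^{-i}\rho(I')$, $i\ge0$. Call $J'\in\mathcal D_{P+r}(I')$ *bad* if its ancestor $J\in\mathcal D_P(I')$ has $\operatorname{osc}_Jg\le m\rho(J)$. For large $r$,

$$\sum_{J'\text{ bad}}w(J')\le C\big(G(P)+2^{(d+4)r}\big)w(I')\le2^{\beta(P+r)-\beta r/2}w(I').$$

Apply Lemma 6 with $Q=P+r$, and with $\psi=\beta r/2$ on bad intervals and $0$ elsewhere. Its $\epsilon$ tends to 0 as $r\to\infty$, while $Q/r$ stays bounded. ∎

### 4.4 A rigidity statement for random lines

The next proposition does not refer to levels. Let $v$ be a random element of a finite set. Suppose that $v$ determines the following data:

- nested intervals $I_x\in\mathcal D_x([0,1])$, $0\le x\le L$, with left endpoints $t_x$;
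- a time $t\in I_L$;
- a label, which in turn determines a straight line $\ell$ of slope $b$.

Let $\chi$ be any real function on dyadic intervals. Consider three properties of $v$.

**(A)** For at least $cL$ levels $k<L$, a copy given the label and $I_k$ satisfies $|t^*-t|\ge2^{-k}/C$ with probability at least $1/C$.

**(B)** $|\ell(t_x)-\chi(I_x)|\le2^{-(1+\gamma)x+\epsilon L}$ for every $x\le L$.

**(C)** For all but $\epsilon L$ integers $y\in[0,\gamma L]$, there is a level $x\ge y/\gamma-\epsilon L$ such that a copy given $I_x$ satisfies, with probability at least $1/C$,

$$2^{-y}/C\le|b^*-b|\le C2^{-y},\qquad|\ell^*(t)-\ell(t)|\le C2^{-x-y}.$$

**Proposition 8.** *For all $\gamma>0$ and $c\in(0,1)$ there is $\epsilon>0$ with the following property. For all $C\ge1$ and $p_0>0$, and all $L\ge L_0(\gamma,c,C,p_0)$, the probability that (A), (B) and (C) all hold is less than $p_0$.*

*Proof.* Suppose they hold with probability at least $p_0$. We choose large integers $W$, $M$ and $L$ in this order, and put $\Lambda=2^W$ and $R=2^M$.

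*Step 1: cells.* Let $\omega_1,\omega_2$ be independent and uniform on $[0,R^2]$. Write $[\,\cdot\,]_i$ for the cell of a slope in the grid $\omega_1+2^{-i}\mathbb Z$, or of a height in the grid $\omega_2+2^{-i}\mathbb Z$. Conditional probabilities and entropies below are computed with the grids fixed.

For $k\le(1-c/2)L$ and $0\le y\le\gamma L$, let $\bar b$ be the left endpoint of $[b]_{y-M}$, and put

$$a=\ell(t_k),\qquad z=\ell(t)-\bar bt,\qquad U=I_{k+3M},\qquad B=[b]_{y+M}.$$

Define a line box, a point box and their refinements:

$$\mathcal L=(I_k,\,[b]_{y-M},\,[a]_{k+y-M}),\qquad\mathcal L^+=(I_k,\,[b]_{y+M},\,[a]_{k+y+M}),$$

$$\mathcal Q=(I_k,\,[b]_{y-M},\,[z]_{k+y-2M}),\qquad\mathcal Q^+=(I_{k+3M},\,[b]_{y-M},\,[z]_{k+y+M}).$$

The cell $\mathcal L^+$ is $\mathcal L$ with $y$ increased by $2M$, and $\mathcal Q^+$ is $\mathcal Q$ with $k$ increased by $3M$. Also $H(U\mid I_k)\le3M$ and $H(B\mid[b]_{y-M})\le2M$. The conditional mutual informations therefore telescope:

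$$\sum_y\mathrm I(U;\mathcal L^+\mid\mathcal L)\le6M^2,\qquad\sum_k\mathrm I(B;\mathcal Q^+\mid\mathcal Q)\le6M^2. \tag{7}$$

Define the *error* of a line box as

$$\sum_{\mathcal L^+\subset\mathcal L}\ \sum_U\big|\Pr(\mathcal L^+,U)-\Pr(U\mid\mathcal L)\Pr(\mathcal L^+)\big|.$$

Define the error of a point box in the same way, using $\mathcal Q^+$ and $B$. By (7) and Pinsker's inequality, the sum of all errors, averaged over $(k,y)$, tends to 0 as $L\to\infty$.

*Step 2: typical elements.* For fixed $(k,y)$, measure time in units of $2^{-k}$, slope in units of $2^{-y}$, and height in units of $2^{-k-y}$. Call $v$ *light* if $\Pr(U\mid\mathcal L)<R^{-8}$, or $\Pr(B\mid\mathcal Q)<R^{-8}$, or

$$\Pr(U,B,[a]_{k+y})<R^{-8}\max\{\Pr(\mathcal L),\Pr(\mathcal Q)\}.$$

Each box meets $O(R^7)$ of the cells in question, so $v$ is light with probability $O(1/R)$.

Call $v$ *typical* for $(k,y)$ if the following hold.

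1. It is not light, and each of its two boxes has error at most $R^{-30}$ times the probability of that box.
2. Its $a$ and $b$ are at least $4\Lambda$ from the ends of their cells in $\mathcal L$, and $z$ is at least $4R$ from the ends of its cell in $\mathcal Q$.
3. A copy given the label and $I_k$ is light with probability less than $1/C$. The same holds for a copy given $I_x$, for every $x$.

Averaged over $(k,y,\omega_1,\omega_2)$, the probability of not being typical is $O((\Lambda+C)/R)+o(1)$. For item 2 this uses the random shifts. For item 3 it uses Markov's inequality and Doob's maximal inequality.

*Step 3: a commutator loop.* Put

$$\mathcal F_y=(U,B,[a]_{k+y-W}),\qquad Z_y=[a]_{k+y},\qquad\iota_y=-\log\Pr(Z_y\mid\mathcal F_y).$$

Suppose that $v$ is typical, that $k$ is as in (A), and that $y$ is as in (C) with $x\ge k$. We claim that

$$\iota_y\ge W-\log(40C). \tag{8}$$

By item 3, there is a copy as in (A) that is not light. It lies in $\mathcal L$, so its time cell $U^*$ has $\Pr(U^*\mid\mathcal L)\ge R^{-8}$. There is also a copy as in (C) that is not light. It has $|b^*-b|\le C$ and $|z^*-z|\le2R$, so it lies in $\mathcal Q$. Its slope cell $B^*$ has $\Pr(B^*\mid\mathcal Q)\ge R^{-8}$.

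Let $u,u^*$ be the left endpoints of $U,U^*$, measured from $t_k$. Let $s,s^*$ be those of $B,B^*$. Then $\Gamma=(s-s^*)(u-u^*)$ satisfies $1/(4C^2)\le|\Gamma|\le2C$.

Keep $\mathcal L$ and $\mathcal Q$ fixed. For each of the four pairs of cells and an interval $E$, define

$$\nu_{U,B}(E)=\frac{\Pr(U,\ B,\ a\in E)}{\Pr(U\mid\mathcal L)\Pr(B\mid\mathcal Q)}.$$

Write $E^{+h}$ for the $h$-neighborhood of $E$, and put $\zeta=R^{-14}\max\{\Pr(\mathcal L),\Pr(\mathcal Q)\}$. Let $E$ lie within $2\Lambda$ of the intercept of $v$. By item 2, all cells used next lie in $\mathcal L$ or $\mathcal Q$ respectively.

Covering $E$ by cells $\mathcal L^+$ and using the error bound gives

$$\nu_{U,B}(E)\le\nu_{U^*,B}(E^{+1/R})+\zeta. \tag{9}$$

On the event $(U,B)$, the value $z+\bar bt_k$ is within $2/R$ of $a+(s-\bar b)u$. Covering by cells $\mathcal Q^+$ therefore gives

$$\nu_{U,B}(E)\le\nu_{U,B^*}\big((E+(s-s^*)u)^{+5/R}\big)+\zeta. \tag{10}$$

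Both inequalities remain valid when $U$ and $U^*$, or $B$ and $B^*$, are exchanged. Going around the four pairs in either direction yields

$$\nu_{U,B}(E)\le\nu_{U,B}\big((E\pm\Gamma)^{+12/R}\big)+4\zeta.$$

Start from the unit interval $E=Z_y$ and iterate at most $4C^2\Lambda$ times. For large $R$, the total widening is at most 1. Since $v$ is not light, the total error is at most $\nu_{U,B}(E)/2$.

Keep every $\lceil4/|\Gamma|\rceil$-th iterate, moving toward the farther end of the cell $[a]_{k+y-W}$, which has length $\Lambda$. This produces at least $\Lambda/(20C)$ disjoint intervals inside that cell, each with at least half the mass of $E$. This proves (8).

*Step 4: too much information.* Let $\mathcal E_k$ be the event that (A)–(C) hold and that $k$ is one of the levels in (A). For at least $p_0cL/5$ levels $k\le(1-c/2)L$, we have $\Pr(\mathcal E_k)\ge p_0c/4$.

Put $c_1=c\gamma/(2+2\gamma)$. By Step 2, for large $M$ and $L$ we can fix such a $k$, and the grids, with the following property. Conditionally on $\mathcal E=\mathcal E_k$, the expected number of $y$ for which $v$ is not typical is at most $\gamma c_1L/4$.

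Let $k_1=k+\lfloor c_1L\rfloor$, and let $\mathcal Y\subset[0,\gamma L]$ be the set of integers $y$ with

$$\gamma k+\gamma\epsilon L\le y\le(1+\gamma)k_1-k-\epsilon L.$$

Choose $\epsilon$, depending only on $\gamma$ and $c$, so that $|\mathcal Y|-\epsilon L\ge(1+\gamma/2)c_1L$ for large $L$. For $y\in\mathcal Y$, the level $x$ in (C) is at least $k$. Hence (8) gives

$$\sum_{y\in\mathcal Y}E_{\mathcal E}\,\iota_y\ge(1+\gamma/4)\,c_1L\,\big(W-\log(40C)\big). \tag{11}$$

Now sum over one residue class of $y$ modulo $W$. The cell $\mathcal F_{y+W}$ determines both $\mathcal F_y$ and $Z_y$. The chain rules for relative entropy and for mutual information give

$$\begin{aligned}
\sum_yE_{\mathcal E}\,\iota_y&\le\log\frac1{\Pr(\mathcal E)}+\sum_yH_{\mathcal E}(Z_y\mid\mathcal F_y)\\
&\le\log\frac1{\Pr(\mathcal E)}+(k_1-k)+\sum_yH_{\mathcal E}(Z_y\mid\mathcal F_y,I_{k_1}).
\end{aligned}$$

Since $a=\ell(t_{k_1})-b(t_{k_1}-t_k)$, property (B) confines $a$ to an interval of length 3 once $I_{k_1}$ and $B$ are given. Each term of the last sum is thus at most 2. Adding the $W$ classes,

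$$\sum_{y\in\mathcal Y}E_{\mathcal E}\,\iota_y\le Wc_1L+W\log\frac4{p_0c}+2|\mathcal Y|.$$

For large $W$, and then large $L$, this contradicts (11). ∎

### 4.5 From curves to lines

We finish the proof of Proposition 4 by applying Proposition 8 to a suitable derivative of the curves.

*Spread of the derivatives.* For a flag with $I_x=I'$, put $e=\|\ell-g\|_{I'}/\rho(I')$. For $i\ge1$, define

$$h_i(\ell,\ell^*)=\min\left\{1,\ \frac{|I'|^i\,\|(\ell-\ell^*)^{(i)}\|_{I'}}{\rho(I')}\right\},\qquad V_i(I')=E\left[\frac{h_i(\ell,\ell^*)}{(1+e)(1+e^*)}\ \middle|\ I'\right],$$

where $v^*$ is a copy given $I'$. Averaging over $v^*$ shows that, for every $C$, there is a curve $\ell_0$ with

$$E\big[h_i(\ell,\ell_0)\,1_{e\le C}\mid I'\big]\le\frac{(1+C)^2\,V_i(I')}{\Pr(e\le C\mid I')}. \tag{12}$$

Choose a uniformly random level $x_0$. Let $Y_x=y_{x_0+x}-y_{x_0}$, and let $e_x$ and $V_{i,x}$ be the values at level $x_0+x$. Along a subsequence, these $[0,\infty]$-valued variables converge jointly in law. In the limit, $e_x$, $V_{i,x}$ and the increments of $Y_x$ are stationary. By (4), $Y_x$ is finite and $E|Y_Q-\kappa Q|=o(Q)$. The following three facts also hold almost surely in the limit.

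**(a)** *The events $\{e_x<\infty\}$ and $\{V_{i,x}>0\}$ do not depend on $x$.*

Before passing to the limit, extrapolation from half an interval gives $1+e_x\le C(1+e_{x+1})$. So if $I''$ is a half of $I'$, then

$$V_i(I')\ge C^{-2}\Pr(I''\mid I')^2\,\frac{\rho(I'')}{\rho(I')}\,V_i(I'').$$

For the half containing $v$, the two middle factors are bounded away from zero in probability. Thus both events decrease with $x$. By stationarity their probabilities are constant.

**(b)** *$V_{i,0}=0$ for $i\ge\kappa$.*

Indeed, (3) gives $h_i\le C2^{-\epsilon_XX}$ at every level.

**(c)** *If $e_0<\infty$, then $V_{1,0}>0$.*

Otherwise, by (a) and stationarity, there are $\eta>0$ and $C$ such that, for every $P$,

$$\Pr(e_0<C,\ e_P<C,\ V_{1,0}=0)\ge2\eta.$$

Choose $r$ and $P$ from Lemma 7, with $2^r\ge2C+1$. Let $\pi_{I'}$ be the curve given by (12) with $i=1$. On $\{e\le C\}$, the denominator in (12) is bounded away from zero in probability. So with probability at least $2\eta-o(1)$, we have $e_P<C$ and $h_1(\ell,\pi_{I_{x_0}})<2^{-Y_P}$. In that case $g-\pi_{I_{x_0}}$ oscillates on $I_{x_0+P}$ by at most $(2C+1)\rho_{x_0+P}$. This contradicts Lemma 7.

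*Branching in time.* Every flag has weight at most 1, so

$$H(v)\ge(\beta-o(1))X+\log|A([0,1])|.$$

Hence $H(I_X\mid\ell)\ge(\beta-o(1))X$. With $Q_0=\lceil8/\beta\rceil$, the average over $k$ of $H(I_{k+Q_0}\mid\ell,I_k)$ is therefore at least $(\beta-o(1))Q_0$.

Let $v^*$ be a copy given $(\ell,I_k)$. Knowing $v^*$, we can describe $I_{k+Q_0}$ with 2 bits, plus $Q_0$ more if $|t^*-t|\ge2^{-k-Q_0}$. This last event thus has average probability at least $3\beta/4-o(1)$. Call $k$ *branching* for $v$ if its probability given $v$ is at least $\beta/4$. A random level is branching with probability at least $\beta/2-o(1)$.

So for fixed $L$, with probability at least $\beta/4-o(1)$, at least $\beta L/4$ of the $L$ levels starting at $x_0$ are branching. When this happens and $L$ is large, $\ell$ meets $g$ at $d+1$ separated points of $I_{x_0}$. Then (2) gives $e_0\le C_L$, for a constant $C_L$ independent of $X$.

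*Choice of a window.* Fix $\epsilon>0$, small in terms of $\beta$, $\kappa$ and $d$. Working in the limit, choose $Q$ with $E|Y_Q-\kappa Q|\le\epsilon^2Q$. Then choose $C_1$ with

$$\Pr(C_1\le e_0<\infty)+\sum_i\Pr(0<V_{i,0}\le1/C_1)\le\epsilon^2.$$

Let $L$ be a large multiple of $Q$.

On $\{e_0<\infty\}$, let $j$ be the largest index with $V_{j,0}>0$. By (b) and (c), $1\le j<\kappa$. By (a) and Markov's inequality, outside an event of probability $3\epsilon$, either $e_0=\infty$, or $V_{j+1,0}=0$ and the following two statements hold:

$$\sum_{x<L,\ Q\mid x}|Y_{x+Q}-Y_x-\kappa Q|<\epsilon L, \tag{13}$$

$$e_x<C_1\text{ and }V_{j,x}>1/C_1,\text{ for }x=0\text{ and all but }\epsilon L/Q\text{ multiples }x<L\text{ of }Q. \tag{14}$$

These are open conditions. So for any $\eta>0$ we can find a finite $X$, an index $j<\kappa$ and an interval $I'$ with $V_{j+1}(I')<\eta$, such that the following holds. Conditionally on $I'$, with probability at least $p_1=\beta/(5d)$, the flag satisfies (13) and (14) and has at least $\beta L/4$ branching levels in the window.

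Condition on $I'$, and rescale so that $I'=[0,1]$ and $\rho(I')=1$. We take $\eta$ very small in terms of $L$.

*The lines.* Apply (12) with $i=j+1$ and a large constant $C'_L$. This gives a curve $\ell_0$ such that, apart from a set of probability $o_\eta(1)$, all flags with $e_0\le C'_L$ have

$$\|(\ell-\ell_0)^{(j+1)}\|_{[0,1]}=o_\eta(1).$$

Call these flags *aligned*. Use $\ell$ as the label, and let $\tilde\ell$ be the tangent line at 0 to $(\ell-\ell_0)^{(j-1)}$. For aligned flags, these two functions and their slopes agree on $[0,1]$ up to $o_\eta(1)$.

From the event of probability $p_1$, remove the flags that are not aligned and those with $\Pr(I_L)<p_12^{-L-2}$. Probability at least $p_1/2$ remains. We check (A)–(C) for the remaining flags, with $\gamma=\kappa-j>0$ and $c=\beta/4$.

Property (A) is the branching in time.

For (B), every level $x$ is preceded, within $\epsilon L+2Q$ levels, by one satisfying the inequalities in (14). With (13), this gives $\|\ell-p_{I_x}\|_{I_x}\le2^{-\kappa x+O(\epsilon L)}$. Differentiate $j-1$ times and take $\chi(I_x)=(p_{I_x}-\ell_0)^{(j-1)}(t_x)$.

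For (C), take a level $x$ satisfying the inequalities in (14), and let $v^*$ be a copy given $I_x$. The triangle inequality for $h_j$ gives

$$E\left[\frac{h_j(\ell,\ell^*)}{1+e_x^*}\ \middle|\ v\right]\ge\frac{V_j(I_x)}2\ge\frac1{2C_1}.$$

So with probability at least $1/(4C_1)$, we have $e^*_x\le4C_1$ and $h_j\ge1/(4C_1)$. Such a copy has $e_0^*\le C'_L$. Since $\Pr(I_x)\ge p_12^{-L-2}$, it is aligned except with probability $o_\eta(1)$. It also satisfies $\|\ell-\ell^*\|_{I_x}\le5C_1\rho_x$. Therefore

$$|\tilde b-\tilde b^*|\asymp2^{-(Y_x-jx)},\qquad|\tilde\ell(t)-\tilde\ell^*(t)|\lesssim2^{-x-(Y_x-jx)},$$

where $\tilde b,\tilde b^*$ are the slopes of the lines, and the constants depend only on $C_1$ and $d$. Thus $x$ serves in (C) for every integer $y$ within $\gamma Q+1$ of $Y_x-jx$.

By (13), $Y_x-jx$ runs from 0 to at least $(\gamma-\epsilon)L$, in steps that differ from $\gamma Q$ by less than $\epsilon L$ in total. By (14), all but $\epsilon L/Q$ of these steps start at a level that serves. So all but $O(\epsilon L)$ integers $y\in[0,\gamma L]$ are served, each by a level $x\ge y/\gamma-O(\epsilon L)$.

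We have verified (A)–(C) with a constant independent of $L$, and with $O(\epsilon)$ in place of $\epsilon$. The implied constant depends only on $\kappa$ and $d$. For small $\epsilon$ and large $L$, this contradicts Proposition 8 with $p_0=p_1/2$. Proposition 4 follows, and with it Theorems 2 and 1. ∎

## 5 An Application to Gene Selection

We first return to the model of [1], in which true scores $r$ are observed as $r+Z$.

**Corollary 9.** *Let $r\sim N(\mu,\Sigma_r)$ and $Z\sim N(0,\Sigma_Z)$ be independent, with $\Sigma_Z\preceq\sigma^2\Sigma_r$ and $\sigma\le1$. Suppose that, for some $\delta\in(0,1]$,*

$$\operatorname{Var}(Z_i-Z_j)\ge\delta^2\max_l\operatorname{Var}Z_l>0\qquad(i\ne j).$$

*Then the overlap of the true and observed lists satisfies $1-Ef\le C_\epsilon\,\sigma^{1-\epsilon}\delta^{-\epsilon}/\alpha$.*

*Proof.* Write $r=\mu'+X$, where $X\sim N(0,\Sigma_Z/\sigma^2)$ is independent of $\mu'$, and condition on $\mu'$. Put $\theta=\arctan\sigma$ and $X_\theta=X\cos\theta+(Z/\sigma)\sin\theta$. Theorem 1 compares the lists of $r$ and $\mu'+X_\theta$.

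Now $r+Z=\mu'+\sqrt{1+\sigma^2}\,X_\theta$. This dilation reverses any given pair with probability at most $\sigma^2$, because the standard normal density $\varphi$ satisfies $|z|\varphi(z)\le1$. By the pair counting of Section 3.1, it replaces at most $N\sigma$ members of the list on average. ∎

Suppose that a study of $n$ patients has $\Sigma_Z=\Sigma/n$, and that $\Sigma_r\succeq\sigma_q^2\Sigma$. An expected overlap of $1-\eta$ is then guaranteed by

$$n\ge C_\epsilon\,\sigma_q^{-2}\,(\alpha\eta)^{-2-\epsilon}\,\delta^{-\epsilon}.$$

Pair counting alone gives the exponent 4 in place of $2+\epsilon$. The polygon of Section 3.2.1 shows that the exponent 2 cannot be lowered.

The second application compares two noisy rankings, and assumes nothing about the true scores.

**Corollary 10.** *Let the data consist of independent Gaussian samples, and let the scores be as in Section 2. Replace each sample by a fresh one, independently with probability $\eta\le1/4$. Then the overlap of the two lists satisfies the bound of Theorem 1 with $\theta=2\sqrt\eta$.*

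*Proof.* Expand the indicator that object $i$ is in the list in Hermite polynomials. Rotation by $\theta$ multiplies a term of total degree $k$ by $\cos^k\theta$. Replacement multiplies it by $(1-\eta)^l$, where $l\le k$ is the number of samples it involves. Since $0\le\cos\theta\le1-\eta$, object $i$ is at least as likely to be in both lists under replacement as under rotation. Sum over $i$. ∎

For example, let the expression levels $x_i$ and the outcome $y$ be standardized and jointly Gaussian. Rank the genes by the scaled covariances

$$S_i=(2n)^{-1/2}\sum_{k=1}^nx_{ki}\,y_k .$$

Then $\operatorname{Var}S_i\le1$ and $\operatorname{Var}(S_i-S_j)\ge1-\operatorname{corr}(x_i,x_j)$. Suppose that no two genes have correlation above $1-\delta^2$. Replacing a fraction $\eta$ of the patients then changes at most $C_\epsilon N\eta^{1/2-\epsilon}\delta^{-\epsilon}$ genes of the list on average, for every sample size. To rank by absolute value, treat $S_i$ and $-S_i$ as separate objects and bound the absolute correlations.

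## 6 Discussion

We have bounded the effect of noise on a Top-K-List without assuming independence or a distribution for the mean scores. In the worst case, the list is more sensitive than Kendall's $\tau$ by the factor $1/\alpha$ and by a further factor that is unbounded but subpolynomial.

The results have three limitations. The constants come from a compactness argument, so the theorems give exponents and not numerical sample sizes. The bound for curves requires bounded precision, which is the source of the parameter $\delta$, and we do not know whether it can be removed. Finally, the data are Gaussian. Peres's theorem [18] gives the rate $\sqrt\eta$ for a single comparison of weighted sums of independent bits. It would be interesting to know whether the Top-K-List attains the same exponent for discrete data.
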